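# How Many Active Subspaces Does Nuclear Norm Regression Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of outer iterations of active subspace methods for nuclear norm regularized least squares. In each outer iteration a method selects, by any rule, a subspace of $\mathbb R^n$ of dimension at most $(1-\theta)n$. It may then multiply arbitrary vectors by the Hessian with the inactive diagonal block erased. Let $\kappa$ be the condition number and $\epsilon\le 1/\kappa$ the accuracy. Suppose that $\theta^{3/2}\kappa$ exceeds a constant, that $n\ge\mathrm{poly}(\kappa/\epsilon)$, and that at most $n/\mathrm{poly}(\kappa)$ products are used. We prove that every randomized method needs $\Omega(\theta^{3/4}\sqrt\kappa\log(1/\epsilon))$ subspaces, even when the solution has rank one and the spectral gap is as large as possible. For problems with few responses we give an algorithm that attains this bound.

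## 1. Introduction

Consider multivariate regression with a nuclear norm penalty:

$$\min_{X\in\mathbb R^{n\times q}}F(X)=f(X)+\lambda\|X\|_*,\qquad f(X)=\tfrac12\operatorname{tr}(X^\top HX)-\langle B,X\rangle. \tag{1}$$

Here $H$ is the Gram matrix of the design, $\mu I\preceq H\preceq LI$ with $\mu>0$, and $\kappa=L/\mu$.

The algorithm of (Hsieh & Olsen, 2014) alternates two steps. It selects an active subspace from the singular vectors of $X$ and $X-\nabla f(X)$, and it solves the problem restricted to that subspace. Their Theorem 7 asserts that the optimal subspace is eventually identified. Their Theorem 9 asserts an asymptotic linear rate, with factor $1-\Delta/(2\lambda)$ in the proof, where $\Delta$ is the gap between $\lambda$ and the discarded singular values at the optimum.

Both statements concern the tail of a run. We ask how many subspaces a whole run needs if we may change the selection rule, change the inner solver, and let the subspaces have any dimension up to $k=(1-\theta)n$. Under the conditions in the abstract, the answer is

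$$\Theta\big(\sqrt{\theta^{3/2}\kappa}\,\log(1/\epsilon)\big).$$

The lower bound (Theorem 2) holds for rank-one solutions with $\Delta=\lambda$, where the factor above would be $1/2$. It has two consequences within our model.

- No selection rule has an iteration bound in terms of the rank, the gap and the accuracy alone.
- Subspaces containing 99% of all directions save at most a constant factor over accelerated proximal gradient.

The upper bound (Theorem 7) shows that larger subspaces do help, and that the effective condition number is $\theta^{3/2}\kappa$.

Section 2 discusses earlier work. Section 3 gives the model and the lower bound, and Section 4 gives the algorithm. All proofs are in the Appendix.

**Notation.** $P_U$ is the orthogonal projector onto $U$, and $\tau(X)=\operatorname{tr}(X)/n$. A GOE matrix is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ off it.

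## 2. Related Work

**Lower bounds.** Solving a positive definite system takes $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix-vector products. The deterministic bound is in (Nemirovski & Yudin, 1983). The randomized bound was proved in (Dereziński et al., 2026), following (Braverman et al., 2020), and a short proof is in (Shamir, 2026). These results charge for every product. We charge only for a change of subspace, and one subspace may serve far more than $\sqrt\kappa\log(1/\epsilon)$ adaptive products.

Nemirovski also treated queries on affine subspaces of fixed dimension. This is recounted in (Kuruzov et al., 2026), which proves lower bounds for subspace methods with prescribed memories. We are not aware of a published bound for arbitrary subspaces of dimension proportional to $n$.

The usual hard matrices are scalar plus low rank. They are unsuitable here, because their action on a generic large subspace determines them.

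**Borrowed techniques.** Deformed GOE matrices were used for query lower bounds in (Simchowitz et al., 2018). Our fixed-point equation for the mean resolvent is that of (Pastur, 1972). Comparing resolvents of two correlated matrices is also an established technique; see (Bun et al., 2018). The new ingredients are a two-scale instance and a bound on the progress possible while one block of it is hidden.

Our algorithm restarts the accelerated proximal point method (Güler, 1992) in a random metric. Preconditioning by a nearby, accessible Hessian comes from distributed optimization (Shamir et al., 2014). Random subspace steps are studied in (Gower & Richtárik, 2015).

## 3. The Lower Bound

### 3.1. Active subspace methods

For a subspace $U\subseteq\mathbb R^n$, let

$$H_U=H-P_{U^\perp}HP_{U^\perp}$$

be the Hessian with its inactive block erased.

**Definition 1.** A *$k$-subspace method* knows $B,\lambda,\mu,L$ and works in rounds. At the start of a round it selects a subspace $U$ with $\dim U\le k$. During the round it requests products $H_Uv$ for adaptively chosen $v\in\mathbb R^n$. Its choices may be random and may depend measurably on everything seen so far. Memory and other computation are unrestricted. We write $\theta=1-k/n$.

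Within a round, a method can evaluate the full gradient at any $X$ whose columns lie in $U$, using $\operatorname{rank}(X)$ products. It can also evaluate $P_U\nabla f(X)$ at any $X$. Singular value decompositions and power iterations on known matrices are free, and the row space is unrestricted.

The model therefore contains the Hsieh–Olsen scheme with any inner solver based on gradients or Hessian-vector products, convex or not. An exact inner solve costs at most $\dim U$ products. Some cap on the total number of products is necessary, since $n$ products in $\lceil n/k\rceil$ rounds reveal $H$.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $q\ge1$ and*

$$\theta^{3/2}\kappa\ge C_0,\qquad 0<\epsilon\le1/\kappa,\qquad n\ge(\kappa/\epsilon)^{2C_0}.$$

*Consider the instances of (1) for which*

1. *the solution is $X^*=\sigma u^*e_1^\top$ with $\|u^*\|=1$;*
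2. *$X^*-\nabla f(X^*)$ has rank one;*
3. *$\mu/2\le\lambda/\sigma\le2\mu$.*

*Suppose a $k$-subspace method uses at most $T$ rounds and $n/\kappa^{C_0}$ products. Suppose that on each such instance it returns, with probability at least $1/2$, a vector $\hat u$ with $\sin\angle(\hat u,u^*)\le\epsilon$. Then*

$$T\ge c\,\theta^{3/4}\sqrt\kappa\,\log(1/\epsilon).$$

Taking $\hat u=\hat Xe_1$ gives the same bound for finding $\hat X$ with $\|\hat X-X^*\|_F\le\epsilon\|X^*\|_F$.

### 3.2. The hard instance

For the rest of this section we assume only that $\theta^{3/2}\kappa\ge C_0$ and $n\ge\kappa^{2C_0}$. Set

$$m=\lfloor\theta n/100\rfloor,\qquad p=\frac mn,\qquad \delta=\frac{24}{p\kappa},\qquad \gamma=\Big(\frac{\delta}{\sqrt p}\Big)^{1/2},\qquad J=\lceil n/\kappa^{C_0}\rceil+1.$$

Then $\theta/200\le p\le\theta/100$, $J\ge\sqrt n$, and $\gamma=\Theta((\theta^{3/2}\kappa)^{-1/2})$. We take $C_0$ large enough that $\gamma\le1/4000$.

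Let $u_*$ minimize the convex function

$$\varphi(u)=u+\frac pu+\frac{1-p}{u+2},\qquad u>0,$$

and put $\alpha=\varphi(u_*)+\delta$. Draw a uniformly random $m$-dimensional subspace $W$ and an independent GOE matrix $G$. Define

$$\Lambda=\alpha P_W+(\alpha+2)P_{W^\perp},\qquad D=\sqrt p\,P_W+P_{W^\perp},$$

$$K=\Lambda-G,\qquad H=DKD. \tag{2}$$

The intuition is as follows. The lowest eigenvalues of $K$ form a cluster of width about $\sqrt p$ that starts at $\delta$, so the cluster has condition number about $\gamma^{-2}$. Its eigenvectors have constant weight in $W$.

A round cannot see the block of $G$ on $D^{-1}U^\perp$. A typical vector of $U^\perp$ has only weight $p$ in $W$, but $D^{-1}$ raises this weight to a constant. The unseen block therefore affects the cluster at constant strength in every round.

### 3.3. Analysis

We write $a\lesssim b$ for $a\le b+O(\kappa^{O(1)}\sqrt{J/n})$, with absolute constants independent of $C_0$. We write $a\approx b$ if this holds in both directions, using the operator norm for matrices. Enlarging $C_0$ makes these additive errors smaller than any fixed power of $1/\kappa$.

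The first lemma bounds the spectrum.

**Lemma 3.** *With probability at least $1-2e^{-2J}$ we have $\frac\delta2I\preceq K\preceq6I$, and hence $\frac{12}\kappa I\preceq H\preceq6I$.*

The second says that no selection rule can move the unseen block away from $W$.

**Lemma 4.** *Let $U$ be the subspace selected in a given round, after at most $J$ products. With probability at least $1-2e^{-J}$,*

$$\tau\big(P_WP_{D^{-1}U^\perp}\big)\ge p/4.$$

The third bounds how much of a solution can be predicted while one block is hidden.

**Lemma 5.** *Fix a subspace $\mathcal V\subseteq\mathbb R^n$, a symmetric operator $A$ and an orthogonal projector $\Pi$ on $\mathcal V$, and a unit vector $r\in\mathcal V$. Let $\Gamma$ be the compression of a GOE matrix to $\mathcal V$. Assume that $\frac\delta2I\preceq A-\Gamma\preceq6I$ with probability at least $1-e^{-J}$.*

*Then there is a number $g$ with $\frac\delta3I\preceq A-gI\preceq7I$ such that $M=(A-gI)^{-1}$ satisfies $g\approx\tau(M)$.*

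*Moreover, let $Q$ be an orthogonal projector of rank at most $4J$ that is a function of $\Gamma-\Pi\Gamma\Pi$. With probability $1-O(e^{-J})$, the vector $\xi=(A-\Gamma)^{-1}r$ satisfies*

$$\tau(\Pi M^2)^2\,\|Q\xi\|^2\lesssim2\big(1-\tau(M^2)\big)\|\xi\|^2. \tag{3}$$

Together the lemmas give a lower bound for linear systems, from which we derive Theorem 2.

**Theorem 6.** *Fix a unit vector $b$, draw $H$ from (2), and let $x=H^{-1}b$. Let $\hat x$ be the output of a $k$-subspace method with at most $T$ rounds and $n/\kappa^{C_0}$ products. With probability at least $0.95$, the bounds of Lemma 3 hold and*

$$\operatorname{dist}(x,\operatorname{span}\hat x)\ge\sqrt p\;e^{-2000\gamma(T+1)}\,\|x\|.$$

## 4. A Matching Algorithm

Two effects produce the factor $\theta^{3/2}$. A random inactive subspace contains only about a $\theta$ fraction of the squared error. In addition, the block of $H$ on that subspace is scalar up to $O(L\sqrt\theta)$, so it can be guessed to that accuracy.

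Let $d=\max(n-k+q,\lceil n/\kappa\rceil)$ and $\vartheta=d/n$. For a large absolute constant $c_1$, put

$$j=\Big\lceil8\sqrt{1+4c_1\vartheta^{3/2}\kappa}\Big\rceil.$$

Let $t_1=1$, $t_{i+1}=(1+\sqrt{1+4t_i^2})/2$ and $\beta_i=(t_i-1)/t_{i+1}$. We write $\|Z\|_E^2=\operatorname{tr}(Z^\top EZ)$.

**Algorithm 1.** Use one round to compute $h=v^\top Hv$ for a uniformly random unit vector $v$. Set $X_0=0$. Repeat the following stage $\lceil\log_2(1/\epsilon)\rceil$ times, and then return $X_0$.

1. Draw a uniformly random $d$-dimensional subspace $N$. Define, without forming it,
$$E=(h+c_1L\sqrt\vartheta)P_N-P_NHP_N+\mu I.$$
2. Set $Y_1=X_0$. For $i=1,\dots,j$, select $U=N^\perp+\operatorname{range}(Y_i)$ and run $O(\kappa^{3/2})$ proximal gradient steps from $Y_i$ on
$$\min_Z\ F(Z)+\tfrac12\|Z-Y_i\|_E^2. \tag{4}$$
Call the result $X_i$, and set $Y_{i+1}=X_i+\beta_i(X_i-X_{i-1})$.
3. Replace $X_0$ by $X_j$.

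The erased block cancels in $H+E$, which is why (4) can be solved within one round. Unlike in the Hsieh–Olsen scheme, $X_i$ need not have its columns in $U$.

**Theorem 7.** *Let $\kappa\ge2$, $0<\epsilon\le1/2$, $n\ge(\kappa/\epsilon)^{2C_0}$ and $1\le q\le\min(k,n-k)$. Algorithm 1 is a $k$-subspace method that uses*

$$O\big((1+\theta^{3/4}\sqrt\kappa)\log(1/\epsilon)\big)\ \text{rounds}\quad\text{and}\quad O\big(q\kappa^2\log(1/\epsilon)\big)\ \text{products}.$$

*On every instance of (1), its output satisfies $\|\hat X-X^*\|_F\le\epsilon\|X^*\|_F$ with probability at least $0.9$.*

Under the hypotheses of Theorem 2, with $q\le\min(k,\sqrt n)$, this number of products is within the cap. The two theorems then match up to a constant factor.

## 5. Conclusion

For high-dimensional regression with a bounded budget of products, the best active subspace method replaces $\kappa$ by $\theta^{3/2}\kappa$. Algorithm 1 serves to show that this limit is sharp; we make no claim about its running time in practice.

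Three cases are not settled here. The lower bound does not cover matrix completion. It does not cover dense factorizations of reduced problems too large for the product cap. Finally, Algorithm 1 uses the off-diagonal blocks of $H_U$, so inner solvers that see only $P_UHP_U$ may obey a stronger lower bound.

## 6. Appendix

We use three standard facts. For (F1) and (F2) see (Davidson & Szarek, 2001). For (F3) see (Simchowitz et al., 2018; Shamir, 2026).

**(F1)** Let $\psi$ be $\ell$-Lipschitz in the Frobenius norm, and let $\Gamma$ be a compression of a GOE matrix. Then $\operatorname{Var}\psi(\Gamma)\le2\ell^2/n$ and $\Pr(\psi(\Gamma)\ge\mathbb E\psi(\Gamma)+t)\le e^{-nt^2/(4\ell^2)}$. The same bounds hold, up to absolute constants, for Lipschitz functions of a uniform unit vector.

**(F2)** Let $Z$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Each of the bounds $\sigma_{\min}(Z)\ge\sqrt a-\sqrt b-t$ and $\sigma_{\max}(Z)\le\sqrt a+\sqrt b+t$ fails with probability at most $e^{-t^2/2}$.

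**(F3)** After adaptive products with a GOE matrix, its compression to the orthogonal complement of the queries is conditionally distributed as the compression of a fresh GOE matrix. After adaptive products with a Haar orthogonal matrix $O$ and its transpose have revealed $O$ on a subspace $\mathcal L$, the map $O:\mathcal L^\perp\to(O\mathcal L)^\perp$ is conditionally a uniform isometry.

### 6.1. Proof of Lemma 3

*Proof.* Let $z\sim\mathcal N(0,I/n)$. For unit vectors $v,w$,

$$\operatorname{Var}(v^\top Gv-w^\top Gw)=\tfrac4n\big(1-\langle v,w\rangle^2\big)\le\operatorname{Var}\big(2\langle z,v-w\rangle\big).$$

Put $\zeta=\alpha-u_*$, so that $\Lambda-\zeta I\succ0$. The Sudakov–Fernique inequality gives

$$\begin{aligned}
\mathbb E\lambda_{\max}(G-\Lambda)&\le\mathbb E\max_{\|v\|=1}\big(2\langle z,v\rangle-v^\top(\Lambda-\zeta I)v\big)-\zeta\\
&\le\tau\big((\Lambda-\zeta I)^{-1}\big)-\zeta=\varphi(u_*)-\alpha=-\delta.
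\end{aligned}$$

By (F1), $K\succeq\frac\delta2I$ except with probability $e^{-n\delta^2/16}$.

Next, $\alpha\le\varphi(\sqrt p)+\delta\le1$, so $\Lambda\preceq3I$. The same comparison gives $\mathbb E\lambda_{\max}(-G)\le2$. Hence $K\preceq6I$ except with probability $e^{-n/4}$.

Each failure probability is at most $e^{-2J}$ when $C_0$ is large. The bounds on $H$ follow from $pI\preceq D^2\preceq I$. □

### 6.2. Proof of Lemma 4

*Proof.* Write $(W,G)=(OW_0,OG_0O^\top)$, where $W_0$ is fixed, $O$ is Haar orthogonal and $G_0$ is an independent GOE matrix. Condition on $G_0$ and on the random seed of the method.

Each earlier answer is determined by two products with $H$. Each product with $H$ needs one product with $O^\top$ and one with $O$. So $U$ is determined once $O$ has been revealed on a subspace $\mathcal L$ of dimension at most $4J$.

By (F3), $W'=O(W_0\cap\mathcal L^\perp)\subseteq W$ is conditionally uniform in $(O\mathcal L)^\perp$. Its dimension lies between $m/2$ and $m$. The conditionally fixed subspace $U^\perp\cap(O\mathcal L)^\perp$ has dimension at least $\theta n/2$.

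Represent $W'$ as the range of a Gaussian matrix, and apply (F2) with $t=\sqrt{\theta n}/10$. The matrix has norm at most $2\sqrt n$. Its projection onto $U^\perp\cap(O\mathcal L)^\perp$ has least singular value at least $\sqrt{\theta n}/2$. Thus, except with probability $2e^{-\theta n/200}\le2e^{-J}$,

$$\|P_{U^\perp}w\|^2\ge\tfrac\theta{16}\|w\|^2\ge p\|w\|^2\qquad\text{for all }w\in W'. \tag{5}$$

Choose an orthonormal basis $(v_i)$ of $U^\perp$ that diagonalizes the compression of $P_W$, with eigenvalues $a_i$. By (5), at least $m/2$ of the $a_i$ are at least $p$. The vectors $D^{-1}v_i$ are mutually orthogonal, so

$$\operatorname{tr}\big(P_WP_{D^{-1}U^\perp}\big)=\sum_i\frac{a_i/p}{a_i/p+1-a_i}\ge\frac m4.\qquad\square$$

### 6.3. Proof of Lemma 5

*Proof.* Let $R$ be the inverse of the matrix obtained by clipping the eigenvalues of $A-\Gamma$ to $[\delta/2,6]$. Then $\frac16I\preceq R\preceq\frac2\delta I$, and $R$ is $\ell$-Lipschitz in $\Gamma$ for the Frobenius norm, with $\ell=4/\delta^2$. It suffices to prove (3) for $\xi=Rr$.

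Outside an event of probability $e^{-J}$, we have $R=(A-\Gamma)^{-1}$ and $dR=R\,(d\Gamma)\,R$. The hypothesis also gives $\|A\|\le9$, because $\|\Gamma\|\le3$ with high probability. The exceptional event therefore contributes at most $(n\kappa)^{O(1)}e^{-J/2}\approx0$ to each expectation below.

**The mean.** For a fixed operator $X$ on $\mathcal V$,

$$\mathbb E[\Gamma X\Gamma]=\tau(X)I+X^\top/n. \tag{6}$$

Let $g=\mathbb E\tau(R)$. Gaussian integration by parts and (F1) give

$$\mathbb E[\Gamma R]\approx\mathbb E[\tau(R)R+R^2/n]\approx g\,\mathbb ER.$$

Hence $(A-gI)\mathbb ER\approx I$, that is, $A-gI\approx(\mathbb ER)^{-1}$. This proves the bounds on $A-gI$. It also gives $M\approx\mathbb ER$ and $g\approx\tau(M)$.

**Two copies.** The matrices $\Gamma_0=\Gamma-\Pi\Gamma\Pi$ and $\Pi\Gamma\Pi$ are independent. Form $\tilde\Gamma$ by keeping the first and resampling the second, and define $\tilde R,\tilde\xi$ from $\tilde\Gamma$. Subtracting from (6) its version for $\Pi\Gamma\Pi$, we obtain

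$$\mathbb E[\Gamma X\tilde\Gamma]=\tau(X)I-\tau(\Pi X)\Pi+(X^\top-\Pi X^\top\Pi)/n. \tag{7}$$

Put $\bar\xi=\mathbb E[\xi\mid\Gamma_0]$ and

$$a=\mathbb E\,\xi^\top\tilde\xi=\mathbb E\|\bar\xi\|^2,\qquad a_\Pi=\mathbb E\,\xi^\top\Pi\tilde\xi=\mathbb E\|\Pi\bar\xi\|^2\ge0.$$

Fix $Y$ with $\|Y\|\le3/\delta$, and integrate by parts in $\mathbb E\,\xi^\top\Gamma Y\tilde\xi$. We use (6) for the derivative of $\xi$ and (7) for the derivative of $\tilde\xi$:

$$\begin{aligned}
\mathbb E\,\xi^\top\Gamma Y\tilde\xi&\approx\mathbb E\big[\tau(R)\,\xi^\top Y\tilde\xi+\tau(Y\tilde R)\,\xi^\top\tilde\xi-\tau(\Pi Y\tilde R)\,\xi^\top\Pi\tilde\xi\big]\\
&\approx g\,\mathbb E\,\xi^\top Y\tilde\xi+\tau(YM)\,a-\tau(\Pi YM)\,a_\Pi.
\end{aligned}$$

The second line replaces each normalized trace by its mean, using (F1).

Outside the exceptional event, $\xi=Mr+M(\Gamma-gI)\xi$. Also $\mathbb E\tilde\xi\approx Mr$. Taking $Y=MZ$ with $\|Z\|\le1$ therefore gives

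$$\mathbb E\,\xi^\top Z\tilde\xi\approx r^\top MZMr+\tau(MZM)\,a-\tau(\Pi MZM)\,a_\Pi. \tag{8}$$

Write $s=\tau(M^2)$ and $\pi=\tau(\Pi M^2)$. We use (8) three times.

1. The matrix $M$ does not depend on $\Pi$. So we may replace $\Pi$ by $0$, which makes $\tilde\xi=\xi$, and take $Z=I$. This gives $(1-s)\mathbb E\|\xi\|^2\approx\|Mr\|^2\ge1/49$. In particular $s<1$.
2. Take $Z=\Pi$. Since $0\le\tau(\Pi M\Pi M)\le s<1$, we get $\pi a\lesssim2a_\Pi$.
3. Take $Z=I$. This gives $(1-s)a+\pi a_\Pi\approx\|Mr\|^2$.

Combining the three relations,

$$\pi^2a\lesssim2\pi a_\Pi\lesssim2\|Mr\|^2\approx2(1-s)\,\mathbb E\|\xi\|^2. \tag{9}$$

**Concentration.** Both $\|\xi\|$ and $\|\bar\xi\|$ are bounded $\ell$-Lipschitz functions of $\Gamma$. By (F1), $\|\xi\|^2\approx\mathbb E\|\xi\|^2$ and $\|\bar\xi\|^2\approx a$ with probability $1-O(e^{-J})$.

Given $\Gamma_0$, the projector $Q$ is fixed, and $\xi$ has variance at most $2\ell^2/n$ in every direction. So $\|Q(\xi-\bar\xi)\|$ has conditional mean at most $\ell\sqrt{8J/n}$. By (F1) it is $\approx0$ with probability $1-O(e^{-J})$. Hence $\|Q\xi\|^2\lesssim a$, and (9) gives (3). □

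### 6.4. Proof of Theorem 6

*Proof.* Fix the random seed. Delete any round without a product, and append one round whose only query is $\hat x$. There are now at most $J$ queries, and we may assume that there are $T+1\le J$ rounds.

The answer to a query $v$ is determined by $W$ and the products of $G$ with

$$P_Wv,\qquad P_{W^\perp}v,\qquad P_WP_{U^\perp}v,\qquad P_{W^\perp}P_{U^\perp}v.$$

Let $\mathcal X_t$ be the span of these vectors over the first $t$ rounds. It has dimension at most $4J$ and is invariant under $\Lambda$ and $D$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $W$, these vectors and their products with $G$.

Put $y=Dx$, so that $Ky=D^{-1}b$, and let $y_t=P_{\mathcal X_t^\perp}y$. We show that for each $t\le T$, with probability $1-O(e^{-J})$,

$$\|y_{t+1}\|^2\ge(1-2000\gamma)\|y_t\|^2. \tag{10}$$

Condition on $\mathcal F_t$, which fixes the subspace $U$ of round $t+1$. By Lemma 4, Lemma 3 and Markov's inequality, we may discard histories of total probability $4e^{-J}$ and assume two things. First, the conclusion of Lemma 4 holds for $U$. Second, $\frac\delta2I\preceq K\preceq6I$ with conditional probability at least $1-e^{-J}$.

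**Reduction to Lemma 5.** Let $\mathcal V=\mathcal X_t^\perp$, and write matrices in blocks for $\mathcal X_t\oplus\mathcal V$. The blocks $K_{11}\succ0$ and $K_{12}$ are fixed. By (F3), $\Gamma=G_{22}$ is a compressed GOE matrix. Block elimination gives

$$y_t=(A-\Gamma)^{-1}r,\qquad A=\Lambda_{22}-K_{21}K_{11}^{-1}K_{12},$$

for a fixed vector $r$. The Schur complement $A-\Gamma$ inherits the spectral bounds of $K$. If $r=0$, then (10) is trivial. Otherwise, since (10) is homogeneous, we may normalize $\|r\|=1$.

Let $\Pi$ project onto $\mathcal V\cap D^{-1}U^\perp$. Then $\Pi DP_U=0$, so $HP_U=DKDP_U$ does not depend on $\Pi\Gamma\Pi$. By symmetry, $HP_U$ determines $H_U$. All queries and answers of round $t+1$ are therefore functions of $\Gamma-\Pi\Gamma\Pi$.

The same is true of the projector $Q$ onto $\mathcal X_{t+1}\cap\mathcal V$. So Lemma 5 applies with $\xi=y_t$, and

$$\|y_{t+1}\|^2=\|y_t\|^2-\|Qy_t\|^2.$$

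**Evaluating the traces.** Let $g,M$ be given by Lemma 5, and put $u=\alpha-g$. We have $\Lambda_{22}\succeq A$ and $\mathcal V\cap W\ne\{0\}$, so $u\ge\delta/3$. Define

$$M_0=(\Lambda-gI)^{-1}=\frac{P_W}u+\frac{P_{W^\perp}}{u+2}.$$

Extend $M$ by zero to $\mathbb R^n$. Both $M$ and $M_0$ have norm at most $3/\delta$, and their difference has rank at most $8J$. Similarly, $P_{D^{-1}U^\perp}-\Pi$ has rank at most $4J$. Using Lemma 4 for the last estimate, we get

$$\tau(M)\approx\varphi(u)-u,\qquad 1-\tau(M^2)\approx\varphi'(u),\qquad \frac p{4u^2}\lesssim\tau(\Pi M^2). \tag{11}$$

Since $g\approx\tau(M)$, the first relation gives $\varphi(u)\approx\alpha$. Hence $\varphi(u)\le\varphi(u_*)+2\delta$.

We claim that $\varphi'(u)\le\sqrt{12}\,\gamma$. This is clear if $u\le u_*$. Otherwise, note that $\varphi'(u_*)=0$ forces $u_*\ge\sqrt p$, so $\varphi''\le3/\sqrt p$ on $[u_*,\infty)$. Therefore

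$$\varphi'(u)^2=\int_{u_*}^u2\varphi'\varphi''\le\frac6{\sqrt p}\big(\varphi(u)-\varphi(u_*)\big)\le12\gamma^2.$$

In particular $\varphi'(u)\le1/2$, and so

$$\frac p{u^2}=1-\varphi'(u)-\frac{1-p}{(u+2)^2}\ge\frac14.$$

By (11), $1/16\lesssim\tau(\Pi M^2)$. Substituting into (3) gives

$$\|Qy_t\|^2\lesssim512\sqrt{12}\,\gamma\,\|y_t\|^2.$$

We have $512\sqrt{12}<1800$, $\|y_t\|\ge1/6$ and $\gamma\ge\kappa^{-1/2}$. For large $C_0$ the additive error can thus be absorbed, which proves (10).

**Conclusion.** A union bound over the rounds costs $O(Je^{-J})$. So with probability at least $0.95$, Lemma 3 and all the inequalities (10) hold. The appended round ensures that $D\hat x\in\mathcal X_{T+1}$. Since $\sqrt p\,I\preceq D\preceq I$,

$$\operatorname{dist}(x,\operatorname{span}\hat x)\ge\|y_{T+1}\|\ge(1-2000\gamma)^{(T+1)/2}\|y\|\ge\sqrt p\,e^{-2000\gamma(T+1)}\|x\|.\qquad\square$$

### 6.5. Proof of Theorem 2

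*Proof.* By scaling we may take $L=6$ and $\mu=6/\kappa$. Let $H,b,x$ be as in Theorem 6. On the event of Lemma 3 we have $2\mu I\preceq H\preceq LI$ and $\|x\|\ge1/6$.

We first show that $\|x\|$ is nearly deterministic. By rotation invariance, its law is unchanged if we fix $W$ and draw $b$ uniformly from the sphere. After clipping the eigenvalues of $K$ as in Section 6.3, $\|x\|$ is a $\kappa^{O(1)}$-Lipschitz function of $(G,b)$. By (F1), its variance is then at most $\kappa^{O(1)}/n$. Since $n\ge(\kappa/\epsilon)^{2C_0}$, there is a number $\bar\sigma>0$ such that, with probability at least $0.95$,

$$\big|\|x\|-\bar\sigma\big|\le\epsilon\|x\|. \tag{12}$$

Consider (1) with Hessian $H-\mu I$, with $B=be_1^\top$ and with $\lambda=\mu\bar\sigma$. Its oracle is equivalent to that of $H$, because $(H-\mu I)_U=H_U-\mu P_U$.

Since $\|X\|_*\ge\|Xe_1\|$, the solution is $X^*=x_\lambda e_1^\top$, where $x_\lambda$ minimizes

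$$\tfrac12z^\top(H-\mu I)z-b^\top z+\lambda\|z\|.$$

The vector $x$ satisfies the optimality condition of this problem with $\lambda$ replaced by $\mu\|x\|$. Strong convexity and (12) therefore give

$$\|x_\lambda-x\|\le\big|\lambda-\mu\|x\|\big|/\mu\le\epsilon\|x\|.$$

This proves properties 1 and 3. Property 2 holds because $\nabla f(X^*)=-\lambda u^*e_1^\top$.

The events in Theorem 6 and (12) hold together with probability at least $0.9$. The method succeeds with probability at least $1/2$ on each admissible instance. So with positive probability both events hold and the method succeeds. In that case

$$\sqrt p\,e^{-2000\gamma(T+1)}\|x\|\le\operatorname{dist}(x,\operatorname{span}\hat u)\le\epsilon\|x_\lambda\|+\epsilon\|x\|\le3\epsilon\|x\|.$$

For large $C_0$ we have $p\ge9/\kappa\ge9\epsilon$. Hence $T+1\ge\log(1/\epsilon)/(4000\gamma)$. The right side is at least $2$, so $T\ge\log(1/\epsilon)/(8000\gamma)$. Finally, $1/\gamma=\Theta(\theta^{3/4}\sqrt\kappa)$. □

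### 6.6. Proof of Theorem 7

*Proof.* We first check that Algorithm 1 obeys Definition 1. Each selected subspace has dimension at most $n-d+q\le k$. The smooth part of (4) has gradient

$$HY_i-B+(H+E)(Z-Y_i).$$

We have $HY_i=H_UY_i$, because $\operatorname{range}(Y_i)\subseteq U$. Since $U^\perp\subseteq N$,

$$H+E=H_U-P_NH_UP_N+(h+c_1L\sqrt\vartheta)P_N+\mu I.$$

Each gradient therefore costs $O(q)$ products.

**The random metric.** Apply (F1) to $v\mapsto v^\top Hv$ on the sphere, and take a union bound over a $1/4$-net of the unit sphere of $N$ with at most $9^d$ points. For large $c_1$, this gives $\|P_NHP_N-hP_N\|\le c_1L\sqrt\vartheta$ except with probability $e^{-\Omega(d)}$. Thus

$$\mu I\preceq E\preceq\mu I+2c_1L\sqrt\vartheta\,P_N. \tag{13}$$

The subspace $N$ is independent of $X_0-X^*$. Applying (F1) to each column gives

$$\|P_N(X_0-X^*)\|_F^2\le2\vartheta\|X_0-X^*\|_F^2, \tag{14}$$

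except with probability $qe^{-\Omega(d)}$. Since $d\ge\max(q,n/\kappa)$, both bounds hold in every stage with probability at least $0.9$.

**Exact inner solves.** If (4) is solved exactly, a stage is FISTA in the inner product defined by $E$, with smooth part zero and unit step. Theorem 4.4 of (Beck & Teboulle, 2009) then gives

$$F(X_j)-F(X^*)\le\frac{2\|X_0-X^*\|_E^2}{(j+1)^2}.$$

By strong convexity, (13) and (14),

$$\|X_j-X^*\|_F^2\le\frac{4(1+4c_1\vartheta^{3/2}\kappa)}{j^2}\|X_0-X^*\|_F^2\le\frac1{16}\|X_0-X^*\|_F^2.$$

**Inexact inner solves.** Let $\mathcal P(Y)$ be the minimizer of (4) with center $Y$. Both $\mathcal P$ and $I-\mathcal P$ are nonexpansive in $\|\cdot\|_E$, and $\mathcal P(X^*)=X^*$.

The matrices $E$ and $H+E$ have condition number $O(\kappa)$. So for $0<\eta\le1$, running $O(\kappa\log(\kappa/\eta))$ proximal gradient steps from $Y$ computes $\mathcal P(Y)$ with $E$-norm error at most $\eta\|Y-X^*\|_E$.

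Let $\rho=\|X_0-X^*\|_E$. By induction, the computed centers satisfy $\|Y_i-X^*\|_E\le6^{i-1}\rho$. Let $\omega_i$ be the largest $E$-distance between computed and exact iterates up to step $i$. Then

$$\omega_i\le3\omega_{i-1}+6^{i-1}\eta\rho,\qquad\text{so}\qquad\omega_j\le6^j\eta\rho.$$

Choose $\eta$ to be a small constant times $6^{-j}\kappa^{-1/2}$. The resulting Frobenius error is at most $\frac14\|X_0-X^*\|_F$. Because $j=O(\sqrt\kappa)$, this takes $O(\kappa^{3/2})$ inner steps.

Each stage therefore halves the distance to $X^*$, using $j$ rounds and $O(q\kappa^2)$ products. Since $\vartheta\le2\theta+2/\kappa$, we have $j=O(1+\theta^{3/4}\sqrt\kappa)$. Summing over the $\lceil\log_2(1/\epsilon)\rceil$ stages completes the proof. □
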